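# Likelihood and Simplicity from Approximate Re-Grouping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa and Schmeidler derive the ranking of theories by additive fit plus a fixed simplicity term. They use a re-grouping axiom that must hold without exception, together with Archimedean, diversity and solvability conditions. We prove an approximate characterization that needs none of these three conditions. Rankings are weak orders, databases are independent samples of Poisson size, and theories are drawn from an arbitrary discrete distribution. For every $\varepsilon>0$ there are $k$ and $\delta>0$ with the following property: if re-groupings of at most $k$ judgments yield a contradiction with probability at most $\delta$, then a single rule of the Gilboa–Schmeidler form reproduces all but a fraction $\varepsilon$ of the comparisons. The constants do not depend on the number of theories, the number of observation types, or the sample size. A converse holds. No fixed $k$ serves for all $\varepsilon$, but the original four-database axiom suffices when all observation types are frequent and the rankings are uniformly diverse.

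## 1 Introduction

A common way to choose among theories is to add a measure of simplicity to a log-likelihood. Gilboa and Schmeidler (2007, hereafter GS) asked what this practice amounts to in terms of observable judgments. Their reasoner ranks theories given each database $I$, where $I(x)$ counts the observations of type $x$. They give conditions under which she ranks by

$$u_a(I)=w(a)+\sum_x I(x)v(a,x). \tag{1}$$

The sum is read as the log-likelihood of theory $a$, and $w(a)$ as its simplicity. The central condition is *re-grouping*: a body of data cannot be split once into two parts that both favor $a$ over $b$, and once into two parts that both favor $b$ over $a$.

GS have two uses in mind for this result. One is to judge selection criteria by their behavior on finite data. The other is descriptive: they suggest that a reasoner who roughly obeys the axioms is roughly described by (1). Their theorem does not establish this. A single exception to re-grouping makes it inapplicable. It also needs three further conditions, each asserting that certain databases exist, and no finite set of judgments can refute these.

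There is reason to doubt that the difficulty can be removed. Additive representations without richness conditions generally require cancellation axioms of unbounded length (Scott and Suppes, 1958; Scott, 1964; Taylor and Zwicker, 1995). One would expect the required length to grow with the number of observation types and of theories, and in the intended applications both numbers are enormous.

We show that this growth disappears once a small fraction of the judgments may be left unexplained. Let databases be independent samples of Poisson size, and let theories be drawn from any discrete distribution. We extend re-grouping to lists of $k$ judgments. Theorem 1 says that weak orders that rarely violate this axiom agree with one rule of the form (1) on all but a fraction $\varepsilon$ of the comparisons. Both $k$ and the meaning of "rarely" depend on $\varepsilon$ alone. It follows that every selection criterion that yields weak orders is either close to (1) or is likely to contradict itself on a random questionnaire of fixed size.

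Theorem 2 returns to the original axiom, with its four databases. If every observation type has a large expected count, and every ordering of up to four theories has probability bounded away from zero, then this axiom, holding with high probability, is enough.

The closest earlier results are the exact theorems of GS and of Gilboa and Schmeidler (2003). Whitmeyer (2026) gives a recent exact characterization of selection by expected log-likelihood. Chambers and Echenique (2026) obtain approximate representations from axioms whose violations are uniformly small. Here violations may be of any size but must be infrequent, as in the quantitative versions of Arrow's theorem (Kalai, 2002; Mossel, 2012).

With two theories, (1) defines a halfspace. Matulef, O'Donnell, Rubinfeld and Servedio (2010) showed that a single halfspace can be tested, under the Gaussian distribution or the uniform distribution on the cube, with a number of queries independent of the dimension. Their bounds are polynomial in $1/\varepsilon$, which ours are not. Our problem is different in that it involves arbitrarily many halfspaces, one for each pair of theories, and all of them must be differences of a single family of scores. We also allow ties and arbitrary Poisson rates, and every rejection comes with an explicit contradiction.

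Section 2 states the results and Section 3 discusses them. The proofs are in the appendix.

## 2 Model and Results

Let $\mathbb X$ be a set of observation types and $\mathbb A$ a set of theories. A *database* is a function $I:\mathbb X\to\mathbb Z_+$ with a finite sum. For each database the reasoner has a relation $\succsim_I$ on $\mathbb A$. The following is assumed throughout.

**Order.** Every $\succsim_I$ is complete and transitive.

To say that something happens rarely we need a distribution over questions. Let $\lambda:\mathbb X\to\mathbb R_+$ have a finite sum. Under $P_\lambda$, the counts $I(x)$ are independent Poisson variables with means $\lambda(x)$. Equivalently, $I$ is an independent sample of Poisson size. Let $\nu$ be a probability on $\mathbb A$ with countable support. A *random question* is a triple $(a,b,I)$ with law $\nu\otimes\nu\otimes P_\lambda$.

A pair $(v,w)$ *answers* $(a,b,I)$ *correctly* if $u_a(I)-u_b(I)$ is positive, zero or negative according as $a\succ_I b$, $a\sim_I b$ or $b\succ_I a$. The rankings are *$\varepsilon$-representable* if some $v:\mathbb A\times\mathbb X\to\mathbb R$ and $w:\mathbb A\to\mathbb R$ answer a random question correctly with probability at least $1-\varepsilon$.

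A list $(a_i,b_i,I_i)_{i\le j}$ is *balanced* if, for every theory $c$,

$$\#\{i:a_i=c\}=\#\{i:b_i=c\}\qquad\text{and}\qquad\sum_{i:\,a_i=c}I_i=\sum_{i:\,b_i=c}I_i .$$

It is a *violation* if, in addition, $a_i\succsim_{I_i}b_i$ for all $i$, with at least one strict preference.

In a violation, each theory wins as often as it loses, and the data on which it wins can be re-grouped into the data on which it loses. Neither a prior bias nor the evidence can then account for the strict preference. The axiom of GS forbids the violations $(a,b,I),(a,b,J),(b,a,K),(b,a,L)$ with $I+J=K+L$.

A *scheme* of length $j$ is a random balanced list of $j$ entries, each of which, taken alone, is a random question.

**$(k,\delta)$-Re-Grouping.** Every scheme of length at most $k$ is a violation with probability at most $\delta$.

Only finitely many schemes will be used, and they all come from one experiment. A *batch* is a random database with law $P_{\lambda/m}$. The *$(n,m,q)$-questionnaire* draws $n$ theories from $\nu$ and a *pool* of $q$ batches $B_1,\dots,B_q$, all independently. For every $m$-element set $T\subset\{1,\dots,q\}$, it asks for the ranking of these theories given $I_T=\sum_{i\in T}B_i$. Each $I_T$ has law $P_\lambda$.

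**Theorem 1.** *For every $\varepsilon>0$ there are integers $k,n,m,q$ and a number $\delta>0$ such that the following hold for all $\mathbb X,\mathbb A,\lambda,\nu$ and all rankings satisfying Order.*

*(i) If the rankings satisfy $(k,\delta)$-Re-Grouping, they are $\varepsilon$-representable.*

*(ii) If they are not $\varepsilon$-representable, then with probability greater than $1/2$ the answers to the $(n,m,q)$-questionnaire contain a violation of length at most $k$.*

*(iii) Conversely, for all $\eta$ and $j$, $\eta$-representable rankings satisfy $(j,j\eta)$-Re-Grouping.*

For the second result, draw $I$ and $J$ independently from $P_\lambda$. Deal each observation of $I+J$ to $K$ or to $L$ by a fair coin, and put

$$\delta_{ab}=\Pr\big(a\succsim_I b,\ a\succsim_J b,\ b\succsim_K a,\ b\succ_L a\big).$$

**$\rho$-Diversity.** Every list of two, three or four distinct theories is strictly ranked in the order listed with $P_\lambda$-probability at least $\rho$.

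**Theorem 2.** *For every $\varepsilon,\rho>0$ there are $\delta>0$ and $n_0$ with the following property. Let $\mathbb X$ be finite, with $\lambda(x)\ge n_0$ for all $x$. Assume Order, $\rho$-Diversity, and $\delta_{ab}\le\delta$ for all $a,b$. Then there is a pair $(v,w)$ that, for every $a,b$, answers $(a,b,I)$ correctly with $P_\lambda$-probability at least $1-\varepsilon$.*

Again, the constants do not depend on $\mathbb X$ or on $\mathbb A$.

## 3 Discussion

### 3.1 The Axioms

Theorem 1 has no richness condition. One theory may always be preferred to another, theories may be tied on large sets of databases, and some observations may have lexicographic priority over others.

The price is twofold. First, longer re-groupings are needed, as Section 4.4 shows. Second, $\varepsilon$ cannot be zero. In Example 2 of GS, $a$ is strictly preferred when $I(x)\ge\sqrt2\,I(y)$, and $b$ otherwise. These rankings have no exact representation. Yet a small positive intercept reproduces any given finite set of them, so they contain no violation of any length.

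### 3.2 Normative and Descriptive Interpretations

Consider any sequence of selection problems, with sample sizes, dimensions and sets of theories varying freely. By Theorem 1, a criterion is asymptotically of the form (1) if and only if, for every fixed $k$, its largest probability of violating a scheme of length at most $k$ tends to zero. A criterion that stays away from (1) therefore cannot be defended on the grounds that its inconsistencies require contrived data. They occur, with probability bounded away from zero, among boundedly many ordinary samples.

Descriptively, the theorems supply the step from approximate axioms to an approximate representation. Part (ii) does so without estimating $v$ or $w$, which may have far more entries than the questionnaire has questions.

### 3.3 Limitations

The pair $(v,w)$ may depend on $\lambda$ and $\nu$, and it need not be unique. The results thus concern one sampling environment at a time, and do not say how the weight on simplicity changes between very different sample sizes. Reading $v$ as a log-probability is an interpretation: what is derived is the additive form.

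Some restriction on the distribution of databases is to be expected, because even one halfspace cannot be tested independently of the dimension under arbitrary distributions (Chen and Patel, 2022). Finally, our constants are far too large for a laboratory.

## 4 Appendix: Proofs and Related Analysis

### 4.1 Basic results

We discard types with $\lambda(x)=0$, so $\mathbb X$ is countable. Distances between laws are in total variation. Write $\langle y\rangle_\sigma=\min(1,y^2/\sigma^2)$ for $\sigma>0$, and $\langle y\rangle_0=\mathbf 1\{y\ne0\}$. We use two published results.

**Fact A** (Esseen, 1968). *There is a constant $c_0$ such that, for i.i.d. real variables $\xi_1,\xi_2,\dots$, all $\sigma>0$ and all $t$,*
$$\Pr\Big(\Big|\sum_{j\le m}\xi_j-t\Big|\le\sigma\Big)\le c_0\big(m\,\mathbb E\langle\xi_1-\xi_2\rangle_\sigma\big)^{-1/2}.$$

Splitting a compound Poisson sum $\sum_x\sum_{i\le I(x)}V_{x,i}$ into $m\to\infty$ i.i.d. pieces gives the same bound for it, with $\sum_x\lambda(x)\mathbb E\langle V_{x,1}\rangle_\sigma$ inside the parentheses.

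Let $\psi(\sigma)$ denote either expression in parentheses. It is continuous, nonincreasing, and tends to zero. Its *$M$-scale* is $0$ if $\psi(0)\le M$, and otherwise a number $\sigma>0$ with $\psi(\sigma)=M$.

**Fact B** (Mossel and Neeman, 2015; a robust form of Borell, 1985). *Let $G,G'$ be standard Gaussian vectors with cross-covariance $2^{-1/2}$ times the identity. For all $\rho,\varepsilon>0$ there is $\delta>0$, independent of the dimension, with the following property. Suppose that $A,A'$ have Gaussian measures in $[\rho,1-\rho]$, and that $\Pr(G\in A,G'\in A')$ is at least its value for nested halfspaces of the same measures, minus $\delta$. Then $A$ differs from a halfspace by a set of measure at most $\varepsilon$.*

An *$\eta$-partition* for a finite measure on $\mathbb R$ divides $\mathbb R$ into points and open intervals, with each open interval of measure at most $\eta$. If the total mass is at most $M$, cutting at quantiles gives one with at most $2M/\eta+1$ pieces. We always use these partitions.

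A sum of points and open intervals is itself a point or an open interval. Call it *ambiguous at $t$* if it is an open interval containing $t$. Otherwise the sign of $y-t$ is constant on it.

**Lemma 1.** *Let $\Delta_1,\dots,\Delta_s$ be independent. Suppose that $\Delta_j$ is either a point or one of a fixed family of disjoint open intervals, each having probability at most $\eta_j$. Then $\sum_j\Delta_j$ is ambiguous at a given $t$ with probability at most $3\sum_j\eta_j$.*

**Proof.** Some $\Delta_j$ is unbounded with probability at most $2\sum\eta_j$. Otherwise, replace lower endpoints by upper endpoints, one summand at a time. If the sum is ambiguous, some step $j$ takes the total from below $t$ to at least $t$. Given the other summands, at most one value of $\Delta_j$ does this, and that value is an open interval. □

The next lemma is a finite de Finetti theorem that preserves one marginal. Its proof uses the conditioning method of Raghavendra and Tan (2012) and Brandão and Harrow (2013).

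**Lemma 2.** *Let $Z_i=(B_i,z_i)$, $i\le q$, be exchangeable discrete variables, with the $z_i$ in a set of size $L$. Suppose that the law of $(B_i)_{i\le q}$ has density at most $8$ with respect to a product $\beta^q$. If $q$ is large enough in terms of $m,L,\eta$, then the law of $(Z_i)_{i\le m}$ is within $\eta$ of a mixture of laws $(\beta\otimes\kappa)^m$, where the $\kappa$ are probability kernels.*

**Proof.** Let $D$ denote relative entropy, and put
$$b_t=\mathbb E\,D\big(\mathcal L(B_{t+1}\mid Z_{\le t})\,\|\,\beta\big),\qquad H_t=H(z_{t+1}\mid B_{t+1},Z_{\le t}).$$
Relative entropy with respect to a product is superadditive. Conditioning on $z_{\le t}$ raises its expectation by at most $t\log L$. Hence $(q-t)b_t\le\log 8+t\log L$.

By exchangeability, $H_t\in[0,\log L]$ is nonincreasing. So for any integer $r$ with $rm<q$, some $t\le(r-1)m$ has $H_t-H_{t+m}\le(\log L)/r$. Given $Z_{\le t}$, let $\kappa$ be the conditional law of $z_{t+1}$ given $B_{t+1}$. The chain rule and exchangeability give
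$$\mathbb E\,D\big(\mathcal L(Z_{t+1},\dots,Z_{t+m}\mid Z_{\le t})\,\|\,(\beta\otimes\kappa)^m\big)=\sum_{i=0}^{m-1}(b_{t+i}+H_t-H_{t+i}).$$
This is at most $m[(\log8+rm\log L)/(q-rm)+(\log L)/r]$. Take $r$ large, then $q$ large, and apply Pinsker's inequality. □

**Lemma 3.** *Let $B,B_1,\dots,B_s$ be independent with law $P_\mu$, and let $U=\sum B_j$. For bounded $g$, put $\gamma(x)=\mathbb Eg(B+1_x)-\mathbb Eg(B)$. Then*
$$\mathbb E[g(B)(B(x)-\mu(x))]=\mu(x)\gamma(x),\qquad\sum_x\mu(x)\gamma(x)^2\le\operatorname{Var}g .$$
*Moreover, $\mathbb E[\sum_j g(B_j)\mid U]$ differs from $s\,\mathbb Eg+\sum_x\gamma(x)(U(x)-s\mu(x))$ by a remainder of mean square at most $\operatorname{Var}g$.*

**Proof.** The identity follows from the form of the Poisson probabilities, and the inequality is Bessel's.

Let $C^\mu_\alpha$ be the orthonormal basis of products of Charlier polynomials. In one coordinate, their generating function is $e^{-\mu z}(1+z)^{B}=\sum_j z^j(\mu^j/j!)^{1/2}C_j^\mu(B)$. Since $\mathbb E[(1+z)^{B_1}\mid U]=(1+z/s)^U$, we obtain
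$$\mathbb E[C_\alpha^\mu(B_1)\mid U]=s^{-|\alpha|/2}\,C_\alpha^{s\mu}(U).\tag{2}$$
Passing from $g$ to $\mathbb E[\sum g(B_j)\mid U]$ therefore multiplies the coefficients of degree $d$ by $s^{1-d/2}$. Degrees $0$ and $1$ give the stated affine function, and for $d\ge2$ the factor is at most $1$. □

### 4.2 Proof of Theorem 1

Steps 1–3 treat a finite set of theories, some of whose scores are prescribed. They pass from weights on one pool to weights on all batches, then to random weights on single observations, and then to (1). Step 4 uses the prescribed scores to put all theories on a common scale. Step 5 turns failures into violations.

For an affine function $u(I)=w+\sum I(x)v(x)$, write $u^m(B)=w/m+\sum B(x)v(x)$. Let $F$ be a set of at most $N$ theories. Let $F_0\subset F$ be a nonempty set of *anchors*, with prescribed affine functions $u_o$, $o\in F_0$. We need two cases:

* **Case 1.** There is one anchor, and its function is $0$.
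* **Case 2.** At most one theory in $F$ is not an anchor.

A pool is *solvable* if there are $y_1,\dots,y_q\in\mathbb R^F$, with $y_i(o)=u_o^m(B_i)$ for all anchors, such that $\sum_{i\in T}y_i$ represents $\succsim_{I_T}$ on $F$ for every $m$-element set $T$.

**Proposition 1.** *For all $N$ and $\varepsilon>0$ there are $m\le q$ with the following property. In either case, if the pool is solvable with probability at least $1/4$, then the prescribed functions extend to affine functions $(u_a)_{a\in F}$ that represent $\succsim_I$ on $F$ with $P_\lambda$-probability at least $1-\varepsilon$.*

Put $R=N^2$. For a pair $e=(a,b)$ of distinct theories in $F$ and $y\in\mathbb R^F$, write $y_e=y(a)-y(b)$. A *score* is a random vector $S\in\mathbb R^F$, jointly distributed with $I\sim P_\lambda$. Its *error* is the probability that it fails to represent $\succsim_I$ on $F$. Two kinds of scores will occur.

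* An *$m$-batch score* is $S=\sum_{j\le m}Y_j$, where $I=\sum_{j\le m}B_j$ and the pairs $(B_j,Y_j)$ are i.i.d. We call $Y_j$ the *label* of the batch $B_j$, and require $Y_j(o)=u_o^m(B_j)$.
* An *observation score* is $S=w_0+\sum_x\sum_{i\le I(x)}V_{x,i}$. Here $w_0$ is constant, and the $V_{x,i}$ are independent, independent of $I$, and have laws depending only on $x$. The anchor coordinates of $w_0$ and $V_{x,i}$ are the prescribed intercepts and slopes.

**Lemma 4.** *Let $S$ have error at most $\eta$. Let $\sigma_e\ge0$ satisfy $\Pr(|S_e|\le\sigma_e)\le\alpha$ whenever $\sigma_e>0$. Let each of $(I,S^1),\dots,(I,S^K)$ have the law of $(I,S)$, and let $\bar S$ be the average of the $S^l$. Suppose that, with probability at least $1-\beta$, $|S'_e-\bar S_e|\le\sigma_e/2$ for all $e$. Then $S'$ has error at most $K\eta+2R\alpha+\beta$.*

**Proof.** Outside an event of probability $K\eta$, every $S^l_e$ has the correct sign. By Markov's inequality, outside an event of probability $2R\alpha$, for each $e$ with $\sigma_e>0$ at least half of the $|S^l_e|$ exceed $\sigma_e$. Then $\bar S_e$ has the correct sign, and $|\bar S_e|>\sigma_e/2$ if $\sigma_e>0$. A change of at most $\sigma_e/2$ preserves this sign. □

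#### 4.2.1 Step 1: From a pool to all batches

**Lemma 5.** *For all $N,m,\eta$ there is $q$ such that, if the pool is solvable with probability at least $1/4$, some $m$-batch score has error at most $(6R+3)\eta$.*

**Proof.** We first describe a solution by a bounded amount of information per batch.

Given a solution $(y_i)$, take for each $e$ an $(\eta/m)$-partition for the empirical distribution of the numbers $y_{i,e}$, with its pieces numbered from left to right. Call this system of partitions a *frame*. A *cell* specifies one piece for each $e$, so there are at most $C=(2m/\eta+1)^R$ cells. Let $c_i$ be the cell containing $y_i$. An $m$-tuple of cells is *decided* if, for every $e$, the sum of its pieces is not ambiguous at $0$. A decided tuple determines a sign for each $e$.

Say that $B$ *fits* a cell if the cell contains a vector with anchor coordinates $u_o^m(B)$. For a nonempty cell $c$, this is equivalent to conditions $u_e^m(B)\in\Delta_{c,e}$, one for each pair $e$ of anchors, where the $\Delta_{c,e}$ are intervals. In Case 1 there is no condition. In Case 2 the claim holds because finitely many intervals have a common point if and only if every two of them do.

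Put $\eta'=\eta/(4RCm)$. For each pair $e$ of anchors, fix an $\eta'$-partition for the law of $u_e^m(B)$, $B\sim P_{\lambda/m}$. These partitions do not depend on the pool. The *class* of a batch lists the pieces into which it falls. A cell and a class form a *safe* pair if every batch of the class fits the cell.

Let $\mathcal E$ be the event that the pool is solvable and that each open piece of the fixed partitions receives at most a fraction $2\eta'$ of the pool. For large $q$, Chebyshev's inequality gives $\Pr(\mathcal E)\ge1/8$. The batch $B_i$ fits $c_i$. So if its class and $c_i$ form an unsafe pair, some $u^m_e(B_i)$ lies in an open piece containing an endpoint of $\Delta_{c_i,e}$. There are at most $2RC$ such pieces. On $\mathcal E$, at most a fraction $\eta/m$ of the indices are therefore unsafe.

The *code* of a frame lists its decided tuples, their signs, and its safe pairs. The number of codes is bounded in terms of $N,m,\eta$. Let $z_i$ consist of the code and $c_i$. Call an $m$-tuple of pairs $(B,z)$ *good* if:

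* the codes coincide and all the cell–class pairs are safe;
* the tuple of cells is decided;
* its signs are those of the reasoner's ranking given the sum of the batches.

On $\mathcal E$, draw $m$ indices with replacement. By Lemma 1, the tuple is undecided or has an unsafe index with probability at most $(3R+1)\eta$. If $q\ge m^2$, the indices are distinct with probability at least $1/2$. For distinct indices a decided tuple has the correct signs. Hence at most a fraction $(6R+2)\eta$ of the tuples of distinct indices are not good.

Condition on $\mathcal E$, permute the indices at random, and apply Lemma 2. We obtain a kernel $\kappa$ such that $m$ independent batches, with $z$'s drawn independently from $\kappa$, form a good tuple with probability at least $1-(6R+3)\eta$.

Finally, fix one frame for each code. Label $(B,z)$ by a vector with anchor coordinates $u_o^m(B)$, chosen in the indicated cell of that frame whenever the pair is safe. On a good tuple these labels sum to a vector with the correct signs. □

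#### 4.2.2 Step 2: From batches to observations

We treat small and large labels separately, a division familiar from the approximation of threshold functions (Servedio, 2007). Small labels are linearized by averaging over different ways of splitting the database. A large label turns out either to be attached to one observation or to be noise, nearly independent of the database.

**Lemma 6.** *For all $N$ and $\varepsilon>0$ there are $m$ and $\eta>0$ such that, if some $m$-batch score has error at most $\eta$, then some observation score has error at most $\varepsilon$.*

**Proof.** The constants will be chosen in this order: $M$; $K$; $\eta,\eta_2,\theta$; $r$; $\tau$; $m$. Let $S=\sum\hat Y_j$ be the given score. If $F=F_0$ it is already affine, so assume $F\neq F_0$.

*(a) Normalization.* Let $\sigma_e$ be the $M$-scale of $m\mathbb E\langle\hat Y_{1,e}-\hat Y_{2,e}\rangle_\sigma$. In Case 1 put $Y_j=\hat Y_j$.

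In Case 2, let $a$ be the theory that is not an anchor, and let $o^*$ minimize $\sigma_{(a,o)}$. Let $Y_j$ have $a$-coordinate $\hat Y_j(a)-\hat Y_j(o^*)$ and all other coordinates zero. Lower the scale of every pair containing $a$ to $\sigma_{(a,o^*)}$, and that of every other pair to $0$.

In both cases $m\sum_e\mathbb E\langle Y_{1,e}-Y_{2,e}\rangle_{\sigma_e}\le M_1:=RM$. Fix a value of $Y_2$ for which this inequality holds conditionally, and subtract it from every label. We then have an affine vector function $u$ with
$$S=u(I)+\sum_jY_j,\qquad m\sum_e\mathbb E\langle Y_{1,e}\rangle_{\sigma_e}\le M_1.\tag{3}$$
The $Y_j$ have zero anchor coordinates, so nothing below changes the anchors. By Fact A, $\Pr(|S_e|\le\sigma_e)\le c_0/\sqrt M$ whenever $\sigma_e>0$.

Call $y$ *large* if $|y_e|>\sigma_e$ for some $e$, and *small* otherwise. The *large part* of $y$ is $y$ if it is large, and $0$ otherwise. By (3), a label is large with probability at most $M_1/m$.

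*(b) Small labels.* Let $Z$ and $G$ be the sums of the small and of the large labels. By (3), $\operatorname{Var}Z_e\le M_1\sigma_e^2$. Lemma 3, applied to the conditional mean of the small part of a label, gives an affine vector function $\ell$ with
$$\mathbb E\big(\mathbb E[Z_e\mid I]-\ell_e(I)\big)^2\le M_1\sigma_e^2/m .$$
Take $K$ copies $(Z^l,G^l)$, independent given $I$. Then $\mathbb E(\bar Z_e-\ell_e(I))^2\le M_1\sigma_e^2(1/K+1/m)$. By Chebyshev's inequality and Lemma 4, the score
$$S'=u(I)+\ell(I)+\frac1K\sum_lG^l$$
has error at most
$$\eta_1=K\eta+2Rc_0/\sqrt M+4RM_1(1/K+1/m).$$

*(c) A substitute for $G$.* Let $g(B)$ be the probability that the label of $B$ is large, and let $H=\{x:\mathbb Eg(B+1_x)>\tau/2\}$. For $m\ge4M_1/\tau$, the inequality in Lemma 3 gives
$$\sum_{x\in H}\lambda(x)\le\Lambda:=16M_1/\tau^2 .$$
Call observations with types in $H$ *heads*. A *tail batch* $B^\circ$ is a batch with its heads deleted. It has the law of a batch conditioned to have no heads, an event of probability at least $1/2$ for large $m$. Thus, with $M_2=2M_1$,
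$$\mathbb Eg(B^\circ)\le M_2/m,\qquad\mathbb Eg(B^\circ+1_x)\le\tau\quad(x\notin H).\tag{4}$$

Let $W$ be the sum of the large labels of $m$ independent tail batches. For $x\in H$, let $V_{x,i}$ be distributed as the large part of the label of $B^\circ+1_x$. Take all these variables independent of each other and of $I$, and put
$$G^*=W+\sum_{x\in H}\sum_{i\le I(x)}V_{x,i}.$$

We compare $G$ and $G^*$ after rounding. For each $e$, take an $(\eta_2/m)$-partition for the measure $\Pr(Y_e\in\cdot\,,\ Y\text{ large})$, where $Y$ is the label of a tail batch. This gives at most $C=(2M_2/\eta_2+1)^R$ *tail cells*. Note that $C$ does not depend on $\tau$ or $m$. For each $x\in H$ and each $e$, take an $\eta_2/(1+\Lambda)$-partition for the law of $(V_{x,1})_e$. This gives at most $C'$ *cells for $x$*, with $C'$ independent of $m$.

The *record* of $G$ lists two things: the number of large labels in each tail cell among the batches without heads, and, for each head, the cell containing the large part of the label of its batch. If two heads share a batch, the record is instead a failure symbol. The record of $G^*$ is defined in the same way from the summands of $W$ and the $V_{x,i}$. It never fails.

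*(d) Claim: $r,\tau,m$ can be chosen so that the two laws of $(I,\text{record})$ are within $\theta$.*

Generate the batches by drawing $m$ tail batches, with sum $I^\circ$, and then placing each head in a uniformly chosen batch. Give every tail batch a provisional label, and redraw the label if the batch receives a head. Let $\mathbf n$ count the large provisional labels by tail cell.

We first show that $\mathbf n$ is nearly independent of $I^\circ$. Fix a tail cell $c$. Let $g_c(B^\circ)$ be the probability of a large label in $c$, and define $\gamma_c$ as in Lemma 3. Assume $\tau\le1/64$ and $M_2/m\le\tau^2$. By (4), $|\gamma_c|\le\tau$. Put
$$\zeta=\sum_{x\notin H}\gamma_c(x)\big(B^\circ(x)-\lambda(x)/m\big),\qquad\omega=\mathbb E\zeta^2\le M_2/m.$$
The Poisson cumulants give $\mathbb E\zeta^4\le3\omega^2+\tau^2\omega\le4\tau^2\omega$. Since $\zeta\le\tau^{1/2}+\tau^{-3/2}\zeta^4$ and $0\le g_c\le1$,
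$$\omega=\mathbb E[g_c\zeta]\le\tau^{1/2}M_2/m+4\tau^{1/2}\omega .$$
Therefore $m\omega\le2\tau^{1/2}M_2$.

Let $r$ divide $m$, and split the tail batches into $r$ equal groups. Let $U$ be the sum of one group and $\mathbf n'$ its count vector. By Lemma 3,
$$\mathbb E\big|\mathbb E[\mathbf n'_c\mid U]-\mathbb E\mathbf n'_c\big|\le\beta:=(2\tau^{1/2}M_2)^{1/2}+(M_2/m)^{1/2}.$$
For any count vector $\mathbf z$ with total $|\mathbf z|$, put $f=\mathbb E|\mathbf z|(|\mathbf z|-1)$. Then $\sum_c|\mathbb E\mathbf z_c-\Pr(\mathbf z=1_c)|\le f$ and $\Pr(|\mathbf z|\ge2)\le f/2$. So the distance between the laws of two count vectors is at most the $\ell_1$ distance between their means, plus $3/2$ times the sum of their $f$'s.

For $\mathbf n'$ we have $f\le(M_2/r)^2$. Compare its conditional law given $U$ with its marginal law, average over $U$, and add over the $r$ independent groups. It follows that the law of $(I^\circ,\mathbf n)$ is within
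$$rC\beta+3M_2^2/r\tag{5}$$
of the product of its marginals.

Now consider the heads. With probability at least $1-(\Lambda^2+\Lambda M_2)/m$, no two share a batch and no redrawn label was provisionally large. The record then contains $\mathbf n$.

Condition on the list of $h$ heads and on their occupying distinct batches, which by symmetry we take to be the first $h$. Their cells are independent, with the same laws as in the record of $G^*$. Fix one of the at most $C'^{\,h}$ values of this vector of cells, and let $\phi$ be its probability given the first $h$ tail batches. The pair $(I^\circ,\mathbf n)$ is a symmetric function of the provisionally labeled tail batches. Hence $\mathbb E[\phi\mid I^\circ,\mathbf n]$ is also the conditional expectation of an average of $\lfloor m/h\rfloor$ independent copies of $\phi$, and its variance is at most $1/\lfloor m/h\rfloor$. The cells are therefore within $C'^{\,h}\lfloor m/h\rfloor^{-1/2}$ of being independent of $(I^\circ,\mathbf n)$.

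Since $\mathbb Eh\le\Lambda$, the errors due to heads tend to zero as $m\to\infty$, at a rate depending only on $\Lambda,M_2,C'$. Choosing $r$, then $\tau$, then $m$ makes these errors and (5) add to at most $\theta$. This proves the claim.

*(e) Conclusion.* Take $K$ copies $G^{*l}$, independent given $I$. By the claim, the joint laws of $I$ and the $K$ records are within $K\theta$ in the two constructions.

Records that do not fail determine, for each $e$, a sum of pieces $\Delta_e$ containing $\sum_lG^l_e$, or respectively $\sum_lG^{*l}_e$. Consider the event that no record fails and that, for every $e$, some $y\in\Delta_e$ gives $u_e(I)+\ell_e(I)+y/K$ the correct sign. By (b), it has probability at least $1-\eta_1-K\theta$ for the $G^l$. So it has probability at least $1-\eta_1-2K\theta$ for the $G^{*l}$.

The summands of the $G^{*l}$ are independent given $I$. Apply Lemma 1 given $I$, and average. This shows that $\Delta_e$ is ambiguous at $-K(u_e(I)+\ell_e(I))$ with probability at most $6K\eta_2$. Consequently $u(I)+\ell(I)+K^{-1}\sum_lG^{*l}$ has error at most
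$$\eta_1+2K\theta+6RK\eta_2 .$$
Fixing the copies of $W$ at suitable values turns it into an observation score with no larger error. With the constants chosen in the stated order, and $m\ge K$, the bound is at most $\varepsilon$. □

#### 4.2.3 Step 3: One weight for each type

An observation score may give different weights to two observations of the same type. We now remove this freedom.

**Lemma 7.** *For all $N$ and $\varepsilon>0$ there is $\eta>0$ such that, if some observation score has error at most $\eta$, then some affine vector function with the prescribed anchor coordinates has error at most $\varepsilon$.*

**Proof.** Let $\sigma_e$ be the $M$-scale of $\sum_x\lambda(x)\mathbb E\langle (V_{x,1})_e\rangle_\sigma$, and define large and small vectors as before. Let $p(x)$ be the probability that $V_{x,1}$ is large. Then $\sum\lambda(x)p(x)\le RM$.

Let $\mu_x$ be the mean of $V_{x,1}$ given that it is small. If $p(x)=1$, take any vector with the correct anchor coordinates. Put $G_{x,i}=(V_{x,i}-\mu_x)\mathbf 1\{V_{x,i}\text{ large}\}$.

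Fix an integer $K$. Call $x$ *rare* if $\lambda(x)\le\sqrt K$, and *frequent* otherwise. With $I'$ an independent copy of $I$, define
$$v(x)=\begin{cases}\mu_x+K^{-1}\sum_{i\le K}G_{x,i}&x\text{ rare},\\ \mu_x&x\text{ frequent},\end{cases}\qquad w=w_0+\sum_{x\text{ frequent}}\ \sum_{i\le I'(x)}G_{x,i}.$$
These coefficients are independent of $I$ and have the correct anchor coordinates. It therefore suffices to bound the error of $S'=w+\sum I(x)v(x)$.

Construct $S^l$, $l\le K$, from the array $(V_{x,i})$ as follows. For each rare $x$, shift the first $K$ entries cyclically by $l$ places. Then, for all $x$, redraw each small entry independently from its law given that it is small. Each $(I,S^l)$ has the law of $(I,S)$.

Given $I$ and the original array, the deviations of the redrawn entries from $\mu_x$ are independent and centered. Their contribution to $\bar S_e$ thus has mean square at most $M\sigma_e^2/K$. We compare the rest of $\bar S$ with $S'$, type by type.

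For rare $x$, the two agree exactly if $I(x)\le K$, because each of the first $K$ entries occupies each of the first $I(x)$ places once. They also agree if $I(x)>K$ and none of the first $I(x)$ entries is large. So they differ with probability at most
$$p(x)\,\mathbb E[I(x);I(x)>K]=p(x)\lambda(x)\Pr(I(x)\ge K)\le p(x)\lambda(x)K^{-1/2}.$$
For frequent $x$, they differ with probability at most
$$p(x)\,\mathbb E|I(x)-I'(x)|\le p(x)\sqrt{2\lambda(x)}\le\sqrt2\,p(x)\lambda(x)K^{-1/4}.$$
By Fact A and Lemma 4, $S'$ has error at most
$$K\eta+2Rc_0/\sqrt M+4RM/K+2RMK^{-1/4}.$$
Choose $M$, then $K$, then $\eta$. □

Proposition 1 follows by taking the constants from Lemmas 7, 6 and 5, in that order.

#### 4.2.4 Step 4: A common scale for all theories

A questionnaire is *consistent* if its pool is solvable for its set of theories in the sense of Case 1. Prescribing one score to be zero is no restriction, because that coordinate can be subtracted from all the others.

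**Lemma 8.** *For every $\varepsilon>0$ there are $n,m,q$ such that, if the $(n,m,q)$-questionnaire is consistent with probability at least $1/2$, the rankings are $\varepsilon$-representable.*

**Proof.** We extend a solution from a sample to the population, in the manner of Goldreich, Goldwasser and Ron (1998).

Choose $t$ with $20/(t+2)\le\varepsilon/3$. Let $(m_1,q_1)$ be given by Proposition 1 for $t+1$ theories and error $\varepsilon/6$. Call pools with these parameters *auxiliary*, and put $Q=\binom{q_1}{m_1}$. Choose $s$ with $10(3^{tQ}/s)^{1/2}\le\varepsilon/16$. Let $n=t+s$, and let $(m,q)$ be given by Proposition 1 for $n$ theories and error $\varepsilon/(16Q)$.

Write the sampled theories as $o_1,\dots,o_t,a_1,\dots,a_s$. Given an auxiliary pool, the *profile* of a theory lists its comparisons with $o_1,\dots,o_t$ at the $Q$ databases of that pool. There are at most $3^{tQ}$ profiles. Consider three events determined by the sampled theories.

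1. The questionnaire is consistent with conditional probability at least $1/4$.
2. On average over auxiliary pools, the empirical distribution of the profiles of $a_1,\dots,a_s$ is within $\varepsilon/16$ of the distribution of profiles under $\nu$.
3. For a random question $(a,b,I)$, with probability at least $1-\varepsilon/3$ some $o_j$ lies weakly between $a$ and $b$ in $\succsim_I$.

The first event has probability at least $1/3$. The expected distance in the second is at most $(3^{tQ}/s)^{1/2}$, so that event has probability at least $9/10$.

For the third, fix $I$ and break ties among $a,b,o_1,\dots,o_t$ at random. The resulting order is uniform, so $a$ and $b$ are adjacent with probability $2/(t+2)$. By Markov's inequality the third event also has probability at least $9/10$. Fix theories for which all three events occur.

By the first event and Proposition 1, there are affine functions that represent the rankings of these $n$ theories with error at most $\varepsilon/(16Q)$. Declare $F_0=\{o_1,\dots,o_t\}$ to be anchors, with these functions. For any theory $a$, let $\varphi(a)$ be the probability that an auxiliary pool is not solvable for $F_0\cup\{a\}$. A union bound over its $Q$ databases gives $\varphi(a_i)\le\varepsilon/16$ for all $i$.

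The anchor functions depend on the sample. But whatever they are, solvability of a given auxiliary pool depends on $a$ only through its profile. The second event therefore yields $\sum_a\nu(a)\varphi(a)\le\varepsilon/8$. Hence $\varphi(a)\le3/4$ outside a set of $\nu$-measure at most $\varepsilon/6$.

For each $a$ with $\varphi(a)\le 3/4$, Case 2 of Proposition 1 gives an affine $u_a$ that, together with the *same* anchor functions, represents the rankings of $F_0\cup\{a\}$ with error at most $\varepsilon/6$. Give the remaining theories outside $F_0$ arbitrary affine functions.

If $a$ and $b$ are each compared correctly with an anchor lying weakly between them, then by Order they are compared correctly with each other. A random question is thus answered incorrectly with probability at most $2(\varepsilon/6+\varepsilon/6)+\varepsilon/3=\varepsilon$. □

#### 4.2.5 Step 5: Violations

Take $n,m,q$ from Lemma 8, and index the sampled theories by their positions $1,\dots,n$. The answers to the questionnaire define a finite system of weak and strict inequalities in unknowns $y_i(p)$. Their left-hand sides are
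$$\sum_{i\in T}\big(y_i(p)-y_i(p')\big),\qquad p\ne p',$$
and their right-hand sides are zero. If the system is feasible, the questionnaire is consistent. (For a repeated theory, keep any one of its positions.)

Suppose it is infeasible. By the theorem of the alternative, as in Scott (1964), some list of the inequalities, with repetitions and including a strict one, has left-hand sides summing identically to zero. That is, for every position $p$ and index $i$, the position wins as often as it loses among the entries with $i\in T$. Multiply these equalities by $(1/m,B_i)$, and add over $i$ and over the positions holding the same theory. This shows that the corresponding list of questions is balanced, so it is a violation.

The same list of positions and index sets is balanced for *every* draw of theories and batches, and each of its entries is a random question. It therefore defines a scheme.

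The number $\Gamma$ of possible systems depends only on $n,m,q$. Fix one list for each infeasible system, let $k$ be the greatest of their lengths, and put $\delta=1/(2\Gamma)$. If the rankings are not $\varepsilon$-representable, Lemma 8 shows that the system is infeasible with probability greater than $1/2$. This proves (ii). One of the fixed schemes is then a violation with probability greater than $\delta$, which proves (i). Part (iii) is proved in Section 4.4. □

### 4.3 Proof of Theorem 2

In this subsection, $I,J,K,L$ are the four databases defined before Theorem 2.

**Lemma 9.** *Consider a sequence of problems with $\mathbb X$ finite and $\min_x\lambda(x)\to\infty$. Let $f$ be $\pm1$-valued functions of the database, with $\mu=\mathbb Ef(I)$ bounded away from $\pm1$. Suppose that*
$$\Pr\big(f(I)=f(J)=1,\ f(K)=f(L)=-1\big)\to0.$$
*Then there are affine functions $h$ of variance $1$ with $\Pr(f(I)\ne\operatorname{sign}h(I))\to0$.*

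**Proof.** Let $U=I+J$ and $p_\pm=\Pr(f(I)=f(J)=\pm1\mid U)$. Given $U$, the pairs $(I,J)$ and $(K,L)$ are i.i.d., so $\mathbb Ep_+p_-\to0$. Symmetry gives $\mathbb E[f(I)\mid U]=p_+-p_-$. Independence of $I$ and $J$ gives $\mathbb E(p_++p_-)=(1+\mu^2)/2$.

Let $g(U)=1$ if $p_+\ge p_-$, and $g(U)=-1$ otherwise. Then
$$\mathbb E[f(I)g(U)]=\mathbb E|p_+-p_-|=\frac{1+\mu^2}2-2\,\mathbb E\min(p_+,p_-)=\frac{1+\mu^2}2-o(1).\tag{6}$$
The same computation applies to two independent Gaussian vectors and their normalized sum. It shows that, for $G,G'$ as in Fact B, all $\pm1$-valued functions $f',g'$ satisfy
$$\mathbb E[f'(G)g'(G')]\le\big(1+(\mathbb Ef')^2\big)/2.\tag{7}$$

Realize each $I(x)$ as a nondecreasing function of a standard normal $G_x$, and write $f(I)=\tilde f(G)$. Let $H_\alpha$ be the orthonormal Hermite basis. For fixed $j$, $C_j^{\lambda(x)}(I(x))\to H_j(G_x)$ almost surely as $\lambda(x)\to\infty$. Both have norm $1$, so the convergence also holds in $L^2$.

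Fix $D$. The differences $C^\lambda_\alpha(I)-H_\alpha(G)$ with $|\alpha|\le D$ tend to zero uniformly in $L^2$. Those with different supports are orthogonal, and each support carries a bounded number of them. Hence the Charlier coefficients of $f$ and the Hermite coefficients of $\tilde f$, up to degree $D$, differ by $o(1)$ in $\ell_2$, whatever the size of $\mathbb X$. Define $\tilde g$ from $g$ in the same way, using the rates $2\lambda$.

By (2) and its Gaussian counterpart, each of $\mathbb E[f(I)g(U)]$ and $\mathbb E[\tilde f(G)\tilde g(G')]$ is the sum over $\alpha$ of $2^{-|\alpha|/2}$ times a product of two coefficients. Degrees above $D$ contribute at most $2^{-D/2}$. Since $D$ is arbitrary, (6) gives
$$\mathbb E[\tilde f(G)\tilde g(G')]=(1+\mu^2)/2-o(1).$$
By (7), halfspaces of the same measures do better by at most $o(1)$. The left side is also at most $|\mu|+1-|\mathbb E\tilde g|$, so $\mathbb E\tilde g$ is bounded away from $\pm1$.

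Fact B now shows that $\tilde f=\operatorname{sign}(t+\sum c_xG_x)$ with probability $1-o(1)$, where $\sum c_x^2=1$. Replace $G_x$ by $(I(x)-\lambda(x))/\sqrt{\lambda(x)}$. This changes the sum by $o(1)$ in $L^2$, and so changes its sign with probability $o(1)$. □

Suppose that Theorem 2 fails for some $\varepsilon,\rho$. Take a sequence of counter-examples with $\delta\to0$ and $n_0\to\infty$. For distinct $a,b$, apply Lemma 9 to the function that equals $1$ exactly when $a\succsim_I b$. We obtain affine functions $h_{ab}$ with variance $1$ and bounded means. Their errors can be taken to vanish uniformly in $a,b$, because the lemma applies to every sequence of pairs.

Select up to four theories in each problem, and pass to a subsequence along which the means and covariances of their $h_{ab}$ converge. All slopes are at most $n_0^{-1/2}$ in absolute value, so the higher cumulants vanish. The joint limit is therefore Gaussian. Realize it by affine functions $\hat h_{ab}$ of a standard Gaussian vector. A strict sign pattern whose probability tends to zero defines an open null set, which must be empty.

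*Ties.* By completeness, $\hat h_{ab}$ and $\hat h_{ba}$ are never both negative. Hence $\hat h_{ba}=c-\hat h_{ab}$ for some $c\ge0$. Write $h=h_{ab}$. The limit of $(h(I),h(J),h(K))$ is a nondegenerate Gaussian vector, and $h(L)=h(I)+h(J)-h(K)$. If $c>0$, the event
$$h(I)>0,\quad h(J)>0,\quad h(K)<c,\quad h(L)<0$$
has positive limiting probability. This contradicts $\delta_{ab}\to0$. So $c=0$, and ties have vanishing probability.

The remaining algebra follows Gilboa and Schmeidler (2003).

*Triples.* By diversity, $\hat h_{ac}$ and $\hat h_{bc}$ take all four strict sign patterns, so their gradients are independent. By transitivity, $\hat h_{ab}\ge0$ where $\hat h_{ac}>0>\hat h_{bc}$, and $\hat h_{ab}\le0$ on the opposite quadrant. Thus $\hat h_{ab}$ vanishes where the other two do, and
$$\hat h_{ab}=\alpha\hat h_{ac}-\beta\hat h_{bc},\qquad\alpha,\beta\ge0.\tag{8}$$
Both coefficients are positive, since a zero would exclude one of the six orderings.

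*All theories.* In each problem fix distinct theories $o,o'$, and put $u_o=0$ and $u_{o'}=h_{o'o}$. For any other $a$, let $\alpha h_{ao}-\beta h_{o'o}$ be the $L^2$ projection of $h_{ao'}$ on the span of these two functions, and put $u_a=(\alpha/\beta)h_{ao}$. By (8), this is well defined for all $a$ late in the sequence. In any subsequential limit, $\hat u_a$ and $\hat u_a-\hat u_{o'}$ are positive multiples of $\hat h_{ao}$ and $\hat h_{ao'}$.

For distinct $a,b\notin\{o,o'\}$, apply (8) with $c=o$ and with $c=o'$:
$$\hat h_{ab}=\alpha'\hat u_a-\beta'\hat u_b=\alpha''(\hat u_a-\hat u_{o'})-\beta''(\hat u_b-\hat u_{o'}).$$
By diversity, $\hat u_a,\hat u_b,\hat u_{o'}$ take all eight strict sign patterns, so they are linearly independent. Hence $\alpha''=\beta''$, and $\hat h_{ab}$ is a positive multiple of $\hat u_a-\hat u_b$.

It follows that the error of $u_a-u_b$ tends to zero along every sequence of pairs. But each counter-example has a pair with error greater than $\varepsilon$, a contradiction. □

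### 4.4 Necessity and a Counter-Example

For any $(v,w)$ and any balanced list, $\sum_i\big(u_{a_i}(I_i)-u_{b_i}(I_i)\big)=0$. Every violation therefore contains a question that $(v,w)$ answers incorrectly. A union bound over the entries of a scheme proves Theorem 1(iii).

The following example adapts the magic squares of Taylor and Zwicker (1995).

**Example 1.** Let $\mathbb X$ be an $r\times r$ grid, $r\ge2$, and let $\mathbb A=\{a,b\}$. Choose a positive doubly stochastic matrix $z$ so that a database satisfies $\sum I(x)z(x)=1$ only if it does so for every such matrix. This is possible because only countably many null sets must be avoided.

Any such database has the form $I(i,j)=\alpha_i+\beta_j$, with $\sum\alpha_i+\sum\beta_j=1$. Normalizing $\min\alpha_i=0$ makes all these numbers nonnegative integers. So $I$ is a single row or a single column.

Let $a\succ_I b$ if $\sum I(x)z(x)>1$ or if $I$ is a row, and let $b\succ_I a$ otherwise. In a violation, discard the entries that compare a theory with itself. Balance forces $\sum I(x)z(x)=1$ for all remaining entries. A nonempty sum of rows then equals a sum of columns, which requires every row and every column. Thus no violation has length less than $2r$.

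The $r$ rows and $r$ columns do form a violation, so every $(v,w)$ errs on one of them. With $\lambda\equiv1$ and $\nu$ uniform, the rankings are not $\varepsilon$-representable for $\varepsilon<e^{-r^2}/2$. Hence $k$ in Theorem 1 must tend to infinity as $\varepsilon\to0$. Taking $r=3$ also shows that Theorem 2 fails without its lower bound on $\lambda$. □
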